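# The critical constant for viscosity iteration with Meir-Keeler contractions: convergence without an implicit path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guan, Hu and Wang (Fixed Point Theory Appl. 2013:292) studied a viscosity iteration in $q$-uniformly smooth spaces. It combines a Meir-Keeler contraction of weight $\gamma$ with an $\eta$-strongly accretive, $L$-Lipschitzian operator $F$. Their analysis assumes $\gamma<\eta$ and rests on an implicit path. We treat the critical value $\gamma=\eta$. The iteration still converges, under their parameter conditions with two corrections, but the path can disappear.

When the space also has a weakly sequentially continuous duality mapping $j_p$, we characterize the linear operators $F$ for which the path always exists at small parameter values. In every infinite-dimensional space of this kind, and for every $L>\eta$, we construct a path equation that has no solution for any $t>0$. For unconstrained problems in Hilbert space we find the exact relaxation threshold that restores the path, and we give matching bounds for the worst-case residual of the path equation.

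**MSC:** 47H09; 47H10; 47H08; 47J25

**Keywords:** Meir-Keeler contraction; viscosity approximation; strongly accretive operator; measure of noncompactness; minimal displacement

## 1 Introduction

In what follows $X$ is a real $q$-uniformly smooth Banach space, $1<q\le2$. For $p>1$, $j_p(x)$ is the functional with $\langle x,j_p(x)\rangle=\|x\|^p$ and $\|j_p(x)\|=\|x\|^{p-1}$, and $j=j_2$. The set $C\subset X$ is nonempty, closed and convex, and $Q_C$ is a sunny nonexpansive retraction of $X$ onto $C$. The operator $F:C\to X$ is $L$-Lipschitzian and $\eta$-strongly accretive, where $\eta>0$:
$$\langle Fx-Fy,j(x-y)\rangle\ge\eta\|x-y\|^2 .$$

A mapping $\phi:C\to X$ is a *Meir-Keeler contraction* (MKC) if each $\varepsilon>0$ admits $\delta>0$ such that $\|x-y\|<\varepsilon+\delta$ implies $\|\phi x-\phi y\|<\varepsilon$. An MKC of a complete metric space into itself has exactly one fixed point [1]. A mapping $T:C\to C$ is a *$\lambda$-strict pseudo-contraction*, $0<\lambda<1$, if
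$$\langle (I-T)x-(I-T)y,j_q(x-y)\rangle\ge\lambda\|(I-T)x-(I-T)y\|^q .$$

Moudafi [2] and Xu [3] approximated fixed points of a nonexpansive mapping $S$ by the solutions of
$$x=t\phi x+(1-t)Sx,$$
where $\phi$ is a Banach contraction. Suzuki [4] showed that $\phi$ may be any MKC, and Kohlenbach and Pinto [5] made his argument quantitative. Marino and Xu [6] replaced $1-t$ by $I-tF$ for a strongly positive operator $F$ on a Hilbert space. These two developments were combined in [7, 8], and then by Guan, Hu and Wang [9] in the scheme
$$\begin{cases}y_n=\beta_nx_n+(1-\beta_n)B_nx_n,\qquad B_n=\sum_i\mu_i^{(n)}T_i,\\ x_{n+1}=Q_C\big[\alpha_n\gamma\phi x_n+\gamma_n(\alpha I+(1-\alpha)B_n)x_n+((1-\gamma_n)I-\alpha_nF)y_n\big].\end{cases}\tag{1.1}$$
They take $0<\gamma<\eta$ and identify the limit through the path $x_t=Q_C[t\gamma\phi x_t+(I-tF)Sx_t]$ of [9, Lemma 2.10].

For $\gamma<\eta$ the Meir-Keeler hypothesis is not needed, because $(\gamma/\eta)\phi$ is a Banach contraction whenever $\phi$ is nonexpansive. For $\gamma>\eta$ the scheme can diverge on the real line: take $T_i=I$, $F=\eta I$ and $\phi=rI$ with $\eta/\gamma<r<1$. So the hypothesis matters only at $\gamma=\eta$, where the path equation is
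$$x=\Lambda_tx:=Q_C[t\eta\phi x+(I-tF)Sx].\tag{1.2}$$
If $I-tF$ is $(1-t\eta)$-Lipschitzian, as in [4–6], then $\Lambda_t$ is an MKC and (1.2) is solvable. Strong accretivity gives this estimate only up to a term of higher order in $t$. This leads to four questions.

**Question 1** Does (1.1) converge when $\gamma=\eta$?

**Question 2** For which operators $F$, and in which spaces, must (1.2) be solvable for small $t$?

**Question 3** In the analysis of (1.1), $S$ has the form $\alpha I+(1-\alpha)T$. Does a small step $1-\alpha$ make (1.2) solvable?

**Question 4** How far from solvable can (1.2) be?

Theorem 3.1 answers Question 1 affirmatively. We answer Question 2 for linear $F$, under the hypothesis

**(W)** $j_p$ is weakly sequentially continuous for some $p\in(1,\infty)$.

Linearity is assumed in [9, Theorem 3.1], and (W) with $p=q$ is assumed in [9, Lemma 2.10]. Hilbert spaces and the spaces $\ell_p$, $1<p<\infty$, satisfy (W). Theorem 3.2 shows that either (1.2) is solvable for all data and all small $t$, or it is unsolvable for some data and every $t>0$. A measure of noncompactness decides which case occurs. By Theorem 3.3, the second case occurs in every infinite-dimensional $X$ satisfying (W), with $F$ arbitrarily close to $\eta I$. Theorems 3.4 and 3.5 deal with Questions 3 and 4, and their bounds are sharp in Hilbert space. We know of no earlier results on the failure of (1.2).

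The examples use the Lipschitzian variant [11] of Kakutani's fixed-point-free shift [10], and norm estimates of the kind used by Kalton and Werner [12]. Question 4 is modelled on Goebel's minimal displacement problem [13].

## 2 Preliminaries

The space $X$ is reflexive, $X^*$ is uniformly convex, and $j$ is uniformly continuous on bounded sets. By [14] there is a constant $C_q$ such that
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+C_q\|y\|^q .\tag{2.1}$$
In Hilbert space $q=2$ and $C_2=1$. Since $(1+u)^{1/q}\le1+u/q$, it follows that
$$\operatorname{Lip}(I-tF)\le1-t\eta+C_qL^qt^q/q.\tag{2.2}$$
Inequality (2.1) also shows that, for a $\lambda$-strict pseudo-contraction $T$, the mapping $\alpha I+(1-\alpha)T$ is nonexpansive if
$$0<1-\alpha\le b:=\min\{1,(q\lambda/C_q)^{1/(q-1)}\}.$$
The usual characterization of sunny nonexpansive retractions [9, Proposition 1.3] gives
$$\|Q_Cu-z\|^2\le\langle u-z,j(Q_Cu-z)\rangle\qquad(u\in X,\ z\in C).\tag{2.3}$$

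A nondecreasing function $\omega:(0,\infty)\to(0,\frac12]$ is a *modulus* for $\phi$ if $\|\phi x-\phi y\|\le(1-\omega(\|x-y\|))\|x-y\|$ for $x\ne y$. The first lemma is a form of [4, Proposition 2].

**Lemma 2.1** *A mapping $\phi:C\to X$ is an MKC if and only if for every $\varepsilon>0$ there is $\theta\in(0,1)$ with*
$$\|\phi x-\phi y\|\le(1-\theta)\|x-y\|+\theta\varepsilon\qquad(x,y\in C).\tag{2.4}$$
*Every MKC has a modulus, and a modulus $\omega$ gives (2.4) for all $\theta\le\omega(\varepsilon)$.*

*Proof* An MKC is nonexpansive. Take $\delta$ from the definition, and put $h=\varepsilon+\delta/2$ and $\theta=1-\varepsilon/h$. Cut $[x,y]$ into $m$ pieces of length $h$ and one piece of length $r<h$. Then
$$\|\phi x-\phi y\|\le m\varepsilon+\min\{r,\varepsilon\}\le(1-\theta)(mh+r)+\theta\varepsilon .$$
Conversely, (2.4) with $\varepsilon/2$ in place of $\varepsilon$ gives the definition with $\delta=\theta\varepsilon/2$. It also gives the contraction factor $1-\theta/2$ at distances at least $\varepsilon$, and hence a modulus. For the last assertion, treat $\|x-y\|\ge\varepsilon$ and $\|x-y\|<\varepsilon$ separately. □

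**Lemma 2.2** *Let $\phi$ be an MKC, $0\le a<1$ and $\varepsilon>0$. There are $\theta,t_0>0$ with $\theta t_0<1$ and the following property. If $0<t\le t_0$, $0\le g\le a$ and $S_1,S_2:C\to C$ are nonexpansive, then $Z=t\eta\phi+gS_1+((1-g)I-tF)S_2$ satisfies*
$$\|Zx-Zy\|\le(1-\theta t)\|x-y\|+\theta t\varepsilon .$$

*Proof* By (2.2), $(1-g)I-tF$ has Lipschitz constant at most $1-g-t\eta+O(t^q)$, uniformly in $g$. Take $\theta_0$ from (2.4) for $\varepsilon/2$, put $\theta=\eta\theta_0/2$, and choose $t_0$ so that the error term is at most $\theta t$. □

**Lemma 2.3** ([15]) *Let $d_n\ge0$ satisfy $d_{n+1}\le(1-k_n)d_n+k_nb_n+c_n$, where $k_n\in[0,1]$, $\sum k_n=\infty$, $c_n\ge0$ and $\sum c_n<\infty$. If $\varepsilon\ge0$ and $\limsup b_n\le\varepsilon$, then $\limsup d_n\le\varepsilon$.*

The cited case is $\varepsilon=0$. The general case follows by passing to $(d_n-\varepsilon)_+$.

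**Lemma 2.4** *Let $S:C\to C$ be nonexpansive with $\operatorname{Fix}S\ne\emptyset$. There is a nonexpansive mapping $P:X\to\operatorname{Fix}S$ such that*
$$\limsup_n\langle u-Pu,j(x_n-Pu)\rangle\le0$$
*for every $u\in X$ and every bounded sequence $(x_n)$ in $C$ with $x_n-Sx_n\to0$.*

*Proof* Put $N=SQ_C$, so that $\operatorname{Fix}N=\operatorname{Fix}S$. By Reich's theorem [16], the solution of $z_s=su+(1-s)Nz_s$ converges as $s\to0$ to a fixed point $Pu$ of $N$. Each mapping $u\mapsto z_s$ is nonexpansive, and so is $P$. Now $I-N$ is accretive and $(I-N)z_s=\frac{s}{1-s}(u-z_s)$. Therefore $\limsup_n\langle u-z_s,j(x_n-z_s)\rangle\le0$. Let $s\to0$ and use the uniform continuity of $j$. □

For bounded $D\subset X$, let $\chi(D)$ be the infimum of the numbers $r$ such that finitely many balls of radius $r$ cover $D$. For a bounded linear operator $A$, put $\chi(A)=\chi(AB_X)$, where $B_X$ is the unit ball. This is a seminorm with $\chi(A)\le\|A\|$ and $\chi(AD)\le\chi(A)\chi(D)$. On $\ell_p$ it equals the essential norm. A weakly null sequence of unit functionals $h_n$ tends to zero at the centres of any finite cover, so
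$$\limsup_n\|A^*h_n\|\le\chi(A).\tag{2.5}$$

**Lemma 2.5** (Sadovskii [17]) *Let $\Lambda$ be a continuous self-mapping of a nonempty bounded closed convex subset of $X$. If $\chi(\Lambda D)<\chi(D)$ for all subsets $D$ with $\chi(D)>0$, then $\Lambda$ has a fixed point.*

**Lemma 2.6** *Assume (W).*

(i) *If $z_n\rightharpoonup0$, then $\|x+z_n\|^p-\|z_n\|^p\to\|x\|^p$ for every $x$.*

(ii) *Let each of $Y,Z$ be $X$ or $\ell_p$, and let $D,K,R_n:Y\to Z$ be bounded linear operators. Suppose that $K$ has finite rank, and that $R_n\to0$ and $R_n^*\to0$ strongly. Then*
$$\limsup_n\|D+K+R_n\|\le\max\{\|D+K\|,\ \limsup_n\|D+R_n\|\}.$$

(iii) *If $\chi(A)>r>0$, there are weakly null unit vectors $e_n$ with $\liminf\|Ae_n\|>r$.*

*Proof* (i) This is the classical consequence of (W). Pass to the limit in
$$\|x+z_n\|^p-\|z_n\|^p=p\int_0^1\langle x,j_p(z_n+sx)\rangle\,ds .$$
The same argument applies to $\ell_p$.

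(ii) Every sequence of unit vectors has a subsequence of the form $x+z_n$ with $z_n\rightharpoonup0$. Along it,
$$(D+K+R_n)(x+z_n)=(D+K)x+(D+R_n)z_n+o(1),$$
and $(D+R_n)z_n\rightharpoonup0$. Apply (i) in $Z$ and in $Y$.

(iii) Let $r<r'<\chi(A)$. The set $AB_X$ does not lie within distance $r'$ of any finite-dimensional subspace. Hence there are $x_n\in B_X$ with $\operatorname{dist}(Ax_n,\operatorname{span}\{Ax_i:i<n\})>r'$. Pass to a subsequence with $x_n\rightharpoonup x$. Since $Ax$ is in the closed span of the $Ax_i$, we have $\liminf\|A(x_n-x)\|\ge r'$. By (i), $\limsup\|x_n-x\|\le1$. Now normalize $x_n-x$. □

## 3 Main results

From now on $\gamma=\eta$ and $G=F-\eta\phi$.

**Lemma 3.1** *Let $\phi:C\to X$ be an MKC, and let $S:C\to C$ be nonexpansive with $\operatorname{Fix}S\neq\emptyset$. There is exactly one $\tilde x\in\operatorname{Fix}S$ with*
$$\langle G\tilde x,j(z-\tilde x)\rangle\ge0\qquad(z\in\operatorname{Fix}S).\tag{3.1}$$
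*It has the following properties.*

(i) *If $(x_n)\subset C$ is bounded and $x_n-Sx_n\to0$, then $\limsup\langle -G\tilde x,j(x_n-\tilde x)\rangle\le0$.*

(ii) *If $x_t\in C$ and $\|x_t-\Lambda_tx_t\|=o(t)$ as $t\to0$, then $x_t\to\tilde x$.*

*Proof* For $0<\sigma\le\eta$ put $G_\sigma=F-\sigma\phi$. With $\varepsilon,\theta$ as in (2.4),
$$\langle G_\sigma x-G_\sigma y,j(x-y)\rangle\ge\eta\theta(\|x-y\|-\varepsilon)\|x-y\|.\tag{3.2}$$
For $\sigma<\eta$ the operator $G_\sigma$ is strongly accretive and Lipschitzian. By (2.2), $P(I-sG_\sigma)$ is then a Banach contraction of $\operatorname{Fix}S$ for small $s$. By Lemma 2.4, applied to constant sequences, its fixed point $w_\sigma$ solves (3.1) with $G_\sigma$ in place of $G$.

Apply (3.2) to $w_\sigma$ and a fixed $z\in\operatorname{Fix}S$. This gives $\eta\theta(\|w_\sigma-z\|-\varepsilon)\le\|G_\sigma z\|$, so $(w_\sigma)$ is bounded. Adding the variational inequalities for $w_\sigma$ and $w_{\sigma'}$ gives
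$$\eta\theta(\|w_\sigma-w_{\sigma'}\|-\varepsilon)\le|\sigma-\sigma'|\,\|\phi w_{\sigma'}\| .$$
Hence $w_\sigma$ converges as $\sigma\uparrow\eta$, and its limit $\tilde x$ solves (3.1). Uniqueness follows from (3.2).

(i) Put $u=\tilde x-G\tilde x$. Adding $\langle u-\tilde x,j(Pu-\tilde x)\rangle\le0$ and $\langle u-Pu,j(\tilde x-Pu)\rangle\le0$ gives $Pu=\tilde x$. Now use Lemma 2.4.

(ii) Put $y_t=\Lambda_tx_t$, $d_t=\|y_t-\tilde x\|$ and $b_t=\langle-G\tilde x,j(y_t-\tilde x)\rangle$. Fix $\varepsilon>0$. At $\tilde x$ the bracket in (1.2) equals $\tilde x-tG\tilde x$. So (2.3) and Lemma 2.2 give
$$d_t^2\le\big((1-\theta t)d_t+\theta t\varepsilon+o(t)\big)d_t+tb_t,$$
that is, $\theta d_t^2\le(\theta\varepsilon+o(1))d_t+b_t$. Since $b_t\le\|G\tilde x\|d_t$, the numbers $d_t$ are bounded for small $t$. Then $\|y_t-Sx_t\|=O(t)$, and so $y_t-Sy_t\to0$. By (i), $\limsup b_t\le0$. Hence $\limsup d_t\le\varepsilon$. □

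The next lemma supplies the nonlinear part of the counterexamples.

**Lemma 3.2** *Let $1<p<\infty$ and $\tau_k\in(0,1)$ for $k\in\mathbb N$. There is an MKC $\Phi$ of $\ell_p(\mathbb N^2)$, preserving the nonnegative cone, with the following property. For every $k$ and all numbers $m_i\in(0,\tau_k]$, no vector $\xi$ satisfies*
$$m_i\,\xi_{k,i}=\Phi(\xi)_{k,i}\qquad(i=1,2,\dots).$$

*Proof* Fix $\tau\in(0,1)$. Put $\delta=(1-\tau)/3$ and $h(r)=(\tau-\delta\log^+r)_+$, and define on $\ell_p$
$$\Psi_\tau(\xi)=\big(\delta(1-\|\xi\|)_+,\ h(\|\xi\|)\xi_1,\ h(\|\xi\|)\xi_2,\dots\big).$$
For $0<r\le r'$ we have $r|h(r')-h(r)|\le\delta r\log(r'/r)\le\delta(r'-r)$. Hence $\operatorname{Lip}\Psi_\tau\le\tau+2\delta<1$. The range of $\Psi_\tau$ is bounded.

Suppose that $m_i\xi_i=\Psi_\tau(\xi)_i$ for all $i$, with $0<m_i\le\tau$. If $\|\xi\|\ge1$, then $\xi_1=0$, and by induction $\xi=0$. If $\|\xi\|<1$, then $0<\xi_1\le\xi_2\le\cdots$. Both are impossible.

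Let $\Phi$ act on the $k$th row by $\xi\mapsto\rho_k\Psi_{\tau_k}(\xi/\rho_k)$, with $\rho_k>0$ so small that the values have norm at most $2^{-k}$. It remains to show that $\Phi$ is an MKC.

Given $\varepsilon>0$, choose $N$ with $\sum_{k>N}2^{(1-k)p}\le(\varepsilon/2)^p$. Let $\ell<1$ be a common Lipschitz constant for the first $N$ rows. Let $d_1$ and $d_2$ be the norms of $\xi-\zeta$ on these rows and on the remaining ones. Then
$$\|\Phi\xi-\Phi\zeta\|^p\le\ell^pd_1^p+\min\{d_2^p,(\varepsilon/2)^p\}\le\ell^p\|\xi-\zeta\|^p+(1-\ell^p)(\varepsilon/2)^p .$$
For a small $\delta'>0$, the right side is less than $\varepsilon^p$ whenever $\|\xi-\zeta\|<\varepsilon+\delta'$. □

**Theorem 3.1** *Let $T_i:C\to C$ be $\lambda$-strict pseudo-contractions with $\mathfrak F=\bigcap_i\operatorname{Fix}T_i\ne\emptyset$, and let $\phi:C\to X$ be an MKC. Assume that*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

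(ii) *$\alpha,\beta_n\in[1-b,1)$, $\beta_n\to\alpha$ and $0\le\gamma_n\le a<1$;*

(iii) *$(\alpha_n)$, $(\beta_n)$ and $(\gamma_n)$ have bounded variation;*

(iv) *$\mu_i^{(n)}\ge0$, $\sum_i\mu_i^{(n)}=1$, $\sum_{n,i}|\mu_i^{(n+1)}-\mu_i^{(n)}|<\infty$, and $\mu_i:=\lim_n\mu_i^{(n)}>0$ for each $i$.*

*Then, for every $x_1\in C$, the sequence (1.1) with $\gamma=\eta$ converges strongly to the unique $\tilde x\in\mathfrak F$ satisfying $\langle G\tilde x,j(z-\tilde x)\rangle\ge0$ for all $z\in\mathfrak F$.*

*Proof* Countable convex combinations of the $T_i$ are $\lambda$-strict pseudo-contractions, and their fixed point set is $\mathfrak F$ when all weights are positive [9, Lemma 2.11]. Thus $S=\alpha I+(1-\alpha)\sum_i\mu_iT_i$ is nonexpansive and $\operatorname{Fix}S=\mathfrak F$. Take $\tilde x$ from Lemma 3.1.

Write $x_{n+1}=Q_CZ_nx_n$ and $d_n=\|x_n-\tilde x\|$, and fix $\varepsilon>0$. For large $n$, Lemma 2.2 applies to $Z_n$ with $t=\alpha_n$. Also $Z_n\tilde x=\tilde x-\alpha_nG\tilde x$. Hence
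$$d_{n+1}\le(1-\theta\alpha_n)d_n+\theta\alpha_n(\varepsilon+\|G\tilde x\|/\theta),$$
and $(x_n)$ is bounded.

The $T_i$ have a common fixed point and the common Lipschitz constant $1+\lambda^{-1/(q-1)}$, so they are uniformly bounded on bounded sets. By (i)–(iv), the numbers $c_n=\|Z_{n+1}x_n-Z_nx_n\|$ are therefore summable, and $Z_nx_n-Sx_n\to0$. For large $n$,
$$\|x_{n+2}-x_{n+1}\|\le(1-\theta\alpha_{n+1})\|x_{n+1}-x_n\|+\theta\alpha_{n+1}\varepsilon+c_n .$$
As $\varepsilon$ is arbitrary, Lemma 2.3 gives $x_{n+1}-x_n\to0$. Hence $x_n-Sx_n\to0$.

By Lemma 3.1(i), $b_n=\langle-G\tilde x,j(x_{n+1}-\tilde x)\rangle$ satisfies $\limsup b_n\le0$. By (2.3),
$$d_{n+1}^2\le\big((1-\theta\alpha_n)d_n+\theta\alpha_n\varepsilon\big)d_{n+1}+\alpha_nb_n .$$
Using $2uv\le u^2+v^2$ and the convexity of the square, we obtain
$$d_{n+1}^2\le(1-\theta\alpha_n)d_n^2+\theta\alpha_n\varepsilon^2+2\alpha_nb_n .$$
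Lemma 2.3 gives $\limsup d_n\le\varepsilon$. □

**Theorem 3.2** *Assume (W), and let $F:X\to X$ be bounded, linear and $\eta$-strongly accretive.*

(a) *Suppose that $\chi(I-sF)\le1-s\eta$ for some $s>0$. Then, for every $C$, every MKC $\phi:C\to X$ and every nonexpansive $S:C\to C$ with a fixed point, (1.2) is solvable for all sufficiently small $t>0$. Any choice of solutions converges to $\tilde x$ as $t\to0$.*

(b) *Suppose that there is no such $s$. Then, with $C=X$, there are a linear operator $S$ with $\|S\|\le1$ and an MKC $\phi:X\to X$ such that (1.2) has no solution for any $t>0$.*

*Proof* (a) For $0<t\le s$ we have $I-tF=(1-t/s)I+(t/s)(I-sF)$, so
$$\chi(I-tF)\le1-t\eta .\tag{3.3}$$
By Lemma 2.2 with $\varepsilon=1$, for small $t$ the mapping $\Lambda_t$ preserves the set
$$\{x\in C:\|x-\tilde x\|\le1+\|G\tilde x\|/\theta\}.$$
Let $D$ be a subset of this set with $\chi(D)>0$. The centres of balls covering $D$ can be moved into $C$ by $Q_C$. Hence $\chi(SD)\le\chi(D)$, and (2.4) with $\varepsilon<\chi(D)$ gives $\chi(\phi D)<\chi(D)$. Therefore
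$$\chi(\Lambda_tD)\le t\eta\chi(\phi D)+(1-t\eta)\chi(SD)<\chi(D).$$
Apply Lemma 2.5 and Lemma 3.1(ii).

(b) We construct coordinates in which (1.2) becomes the system of Lemma 3.2.

*Step 1: expanding directions.* Choose $t_k\downarrow0$ with $t_1\eta<1$. Take $t_1$ so small that $\|F\|\,\|j(y)-j(e)\|\le\eta/2$ for all unit vectors with $\|y-e\|\le2t_1\|F\|$.

Fix $k$. Lemma 2.6(iii) gives weakly null unit vectors $e_n$ with $\liminf\|(I-t_kF)e_n\|>1-t_k\eta$. Put
$$y_n=\frac{(I-t_kF)e_n}{\|(I-t_kF)e_n\|},\qquad f_n=j(y_n)=j_p(y_n).$$
Then $y_n\rightharpoonup0$, and $f_n\rightharpoonup0$ by (W). Since $\|y_n-e_n\|\le2t_k\|F\|$, we have $f_n(Fe_n)\ge\eta/2$. Moreover $f_n(y_n)=1$ and
$$\limsup_n\big(1-f_n(e_n)+t_kf_n(Fe_n)\big)<t_k\eta .$$
Multiply $e_n,y_n,f_n$ by a common factor slightly less than $1$, and take $\tau_k<1$ close to $1$. For large $n$ the resulting triples $(e,y,f)$ satisfy
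$$\|e\|,\|y\|,\|f\|<1,\qquad f(Fe)>0,\qquad 1-f(e)+t_kf(Fe)<\tau_kt_k\eta f(y),\tag{3.4}$$
with margins independent of $n$.

*Step 2: selection.* Enumerate $\mathbb N^2$. For $\nu=(k,i)$ we choose inductively a triple $(e_\nu,y_\nu,f_\nu)$ satisfying (3.4) for that $k$. We require that
$$f_\nu(e_{\nu'})=f_\nu(Fe_{\nu'})=f_\nu(y_{\nu'})=0\qquad(\nu\ne\nu').\tag{3.5}$$
We also require that, at each finite stage, the operators
$$Ux=(f_\nu(x))_\nu,\qquad V\xi=\sum_\nu\xi_\nu e_\nu,\qquad W\xi=\sum_\nu\xi_\nu y_\nu$$
between $X$ and $\ell_p$ have norm less than $1$.

The distance from a weakly null sequence to a closed subspace of finite codimension tends to zero. So norm-null perturbations make the three sequences of Step 1 satisfy (3.5) against all earlier triples, while (3.4) persists for large $n$. Lemma 2.6(ii) with $D=0$ keeps the three norms below $1$ for large $n$. To apply it, attach the $n$th candidate to the $n$th unit vector of $\ell_p$; the norms do not depend on which unused unit vector is taken.

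In the limit we obtain $U:X\to\ell_p(\mathbb N^2)$ and $V,W:\ell_p(\mathbb N^2)\to X$, all of norm at most $1$.

*Step 3: the example.* Take $\Phi$ from Lemma 3.2 for the numbers $\tau_k$, and put
$$S=VU,\qquad\phi=W\Phi U .$$
Then $\|S\|\le1$ and $\phi$ is an MKC. Suppose that $x$ solves (1.2) for some $t>0$, and let $\xi=Ux$. Applying $f_\nu$ to (1.2) and using (3.5), we get
$$m_\nu\xi_\nu=\Phi(\xi)_\nu,\qquad m_\nu=\frac{(1-f_\nu(e_\nu))/t+f_\nu(Fe_\nu)}{\eta f_\nu(y_\nu)} .$$
By (3.4), $m_\nu$ is positive and decreases as $t$ increases. If $t_k\le t$, then $m_{(k,i)}<\tau_k$ for all $i$. This contradicts Lemma 3.2. □

**Theorem 3.3** *Assume (W), and let $0<\eta<L$. Case (b) of Theorem 3.2 occurs for some linear $\eta$-strongly accretive $F$ with $\|F\|\le L$ if and only if $X$ is infinite-dimensional.*

*Proof* In finite dimensions $\chi=0$, so case (a) holds. Let $X$ be infinite-dimensional. We construct a linear accretive operator $B$ with $\|B\|\le2$ and $\chi(I-sB)>1$ for all $s>0$. Then $F=\eta I+\frac12(L-\eta)B$ satisfies $\chi(I-tF)>1-t\eta$ for $0<t<1/\eta$. In view of (3.3), this is case (b).

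*Step 1: nilpotent pieces.* For an operator $R$ put $w(R)=\sup_{\|x\|=1}\langle Rx,j(x)\rangle$. By (2.1),
$$1+sw(R)\le\|I+sR\|\le1+sw(R)+C_qs^q\|R\|^q/q\qquad(s>0).\tag{3.6}$$
Choose weakly null unit functionals $g_n$ and weakly null unit vectors $e_n$. Passing to a subsequence of the $e_n$ and perturbing it, we can arrange that $g_n(e_n)=0$. Let $R_nx=g_n(x)e_n$. Then $\|R_n\|=1$ and $R_n^2=0$, and both $R_n$ and $R_n^*$ tend strongly to zero.

We have $2\le\|I+3R_n\|\le\|I+3R_n/m\|^m$ for every $m$. So (3.6) gives $2\le e^{3w(R_n)}$. We may therefore assume that $w(R_n)\to c\in(0,1]$.

Choose unit vectors $x_n$ with $\langle R_nx_n,j(x_n)\rangle\to c$, and pass to a subsequence with $x_n\rightharpoonup x$. Apply Lemma 2.6(i) and (3.6) to $(I+sR_n)x_n=x+(I+sR_n)(x_n-x)+o(1)$. This gives
$$(1+sc)^p\le\|x\|^p+(1-\|x\|^p)\big(1+sc+O(s^q)\big)^p .$$
The terms of first order in $s$ force $x=0$.

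*Step 2: summing the pieces.* Let $K$ have finite rank and let $0<\sigma<1$. Apply Lemma 2.6(ii) to $I+sK+s\sigma R_n$, use (3.6), and let $s\to0$. The result is
$$\limsup_nw(K+\sigma R_n)\le\max\{w(K),\sigma c\}.$$
Likewise $\limsup_n\|K+\sigma R_n\|\le\max\{\|K\|,\sigma\}$. Hence we can select a subsequence inductively, and relabel it, so that the operators $K_m=\sum_{k\le m}\frac{k}{k+1}R_k$ satisfy $\|K_m\|<1$ and $w(K_m)<c$, and
$$|g_k(x_l)|+|g_k(e_l)|\le2^{-k-l}\qquad(k\ne l).$$
Let $K$ be a cluster point of $(K_m)$ in the weak operator topology. Then $\|K\|\le1$ and $w(K)\le c$. Moreover $Ke_l\to0$ and $Kx_l-R_lx_l\to0$. Put $B=cI-K$. This operator is accretive and $\|B\|\le2$.

*Step 3: noncompactness.* The functionals $h_l=j(x_l)$ are weakly null by (W), and $h_l(Bx_l)\to0$. From $g_l(x_l)h_l(e_l)\to c$ we get $\liminf|h_l(e_l)|\ge c$. Therefore
$$\liminf\|B^*h_l\|\ge\liminf|h_l(Be_l)|\ge c^2 .$$
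Suppose that $\chi(I-sB)\le1$ for some $s>0$, and put $h_l'=h_l-sB^*h_l$. By (2.5), $\limsup\|h_l'\|\le1$, while $(h_l+h_l')(x_l)\to2$. Uniform convexity of $X^*$ gives $B^*h_l\to0$, a contradiction. □

**Theorem 3.4** *Let $S=\alpha I+(1-\alpha)T$, where $0\le\alpha<1$ and $T:C\to C$ is a $\lambda$-strict pseudo-contraction.*

(i) *If $C=X$ and $(1-\alpha)^{q-1}<q\lambda/(2C_q)$, then (1.2) has exactly one solution for all small $t>0$. Here $\phi$ is any MKC, and $F$ need not be linear. In Hilbert space the condition reads $1-\alpha<\lambda$.*

(ii) *Let $C=X=\ell_2$, $L>\eta$ and $1-\alpha\ge\lambda$. There are $T$, a linear $F$ and an MKC $\phi$ such that $S$ is an orthogonal projection and (1.2) has no solution for any $t>0$.*

(iii) *Let $C$ be the nonnegative cone of $\ell_2$, and let $L>\eta$. There are a linear $F$, an orthogonal projection $T$ preserving $C$, and an MKC $\phi:C\to C$ such that (1.2) has no solution for any $\alpha\in[0,1)$ and any $t\in(0,1/\eta]$.*

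*Proof* (i) For small $t$, $(I-tF)S$ is a Banach contraction, so $\Gamma=I-(I-tF)S$ is a bijection of $X$. We claim that, for small $t$,
$$\|\Gamma x-\Gamma y\|\ge t\eta\|x-y\|\qquad(x,y\in X).\tag{3.7}$$
Then $x\mapsto\Gamma^{-1}(t\eta\phi x)$ is an MKC, and its unique fixed point is the unique solution of (1.2).

Put $d=x-y$, $v=Sx-Sy$, $u=d-v$ and $m=\langle u,j_q(v)\rangle$. Strict pseudo-contractivity gives $\langle u,j_q(d)\rangle\ge\lambda(1-\alpha)^{1-q}\|u\|^q$. Apply (2.1) to $d-u$ and to $v+u$, and add the two inequalities. This yields
$$m\ge c\|u\|^q,\qquad c:=\lambda(1-\alpha)^{1-q}-2C_q/q>0 .$$
In particular, $v=0$ implies $d=0$. Put $M=1+C_q/(qc)$. By (2.1), $\|d\|^q\le\|v\|^q+qMm$, so Young's inequality gives $\|d\|\|v\|^{q-1}\le\|v\|^q+Mm$. If $t\eta M\le1$, then
$$\langle\Gamma x-\Gamma y,j_q(v)\rangle\ge m+t\eta\|v\|^q\ge t\eta\|d\|\|v\|^{q-1}.$$
This proves (3.7).

For (ii) and (iii), write $\ell_2=\ell_2(\mathbb N^2)\oplus\ell_2(\mathbb N^2)$ and put
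$$F(u,v)=(\eta u-\kappa v,\ \kappa u+\eta v),\qquad\kappa=\sqrt{L^2-\eta^2}.\tag{3.8}$$
This operator is $\eta$-strongly accretive and has norm $L$. Let $\mathbf c$ and $\mathbf s$ multiply the $k$th row by $c_k=\cos(1/k)$ and $s_k=\sin(1/k)$, respectively. Take $\Phi$ from Lemma 3.2 with $p=2$ and $\tau_k=c_k$.

(ii) Let $S(u,v)=(u,0)$ and $T=I-(I-S)/(1-\alpha)$. Then $T$ is a $\lambda$-strict pseudo-contraction, because $1-\alpha\ge\lambda$. Let $\phi(u,v)=(\Phi\xi,0)$, where $\xi=\mathbf cu-\mathbf sv$. The map $(u,v)\mapsto\xi$ has norm $1$, so $\phi$ is an MKC.

Equation (1.2) says that $u=\Phi\xi$ and $v=-t\kappa u$. Hence $\xi=(\mathbf c+t\kappa\mathbf s)\Phi\xi$. For large $k$ we have $t\kappa\ge s_k/c_k$, and so $0<(c_k+t\kappa s_k)^{-1}\le c_k$. This contradicts Lemma 3.2.

(iii) Let $T(u,v)=(\mathbf cz,\mathbf sz)$, where $z=\mathbf cu+\mathbf sv$, and let $\phi(u,v)=(\Phi u,0)$. Here $Q_C$ takes positive parts. Suppose that $(u,v)$ solves (1.2), and write $(u',v')=S(u,v)\ge0$. Then
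$$u=t\eta\Phi u+(1-t\eta)u'+t\kappa v',\qquad v=\big[(1-t\eta)v'-t\kappa u'\big]_+ .$$
On a row with $s_k\le t\kappa c_k$, the bracket is at most $\alpha v+(1-\alpha)(s_k-t\kappa c_k)z\le\alpha v$. Thus $v=0$ on that row. There $u'=(1-(1-\alpha)s_k^2)u$ and $v'=(1-\alpha)s_kc_ku$. The first equation becomes $m^{(k)}u=\Phi u$ on that row, where
$$1-m^{(k)}=\frac{(1-\alpha)s_k\big(t\kappa c_k-(1-t\eta)s_k\big)}{t\eta}\sim\frac{(1-\alpha)\kappa}{\eta k}.$$
Since $1-c_k\sim1/(2k^2)$, we have $0<m^{(k)}<c_k$ for large $k$. This again contradicts Lemma 3.2. □

**Theorem 3.5** *Let $C=X$, let $\omega:(0,\infty)\to(0,\frac12]$ be nondecreasing, and let $t,r>0$.*

(i) *If $\omega(r)\ge4L^2t/\eta$, then for every $F$, every nonexpansive $S$ and every $\phi$ with modulus $\omega$,*
$$\inf_x\|x-\Lambda_tx\|\le8L^2t^2r .$$

(ii) *There is an absolute constant $c_0>0$ with the following property. Let $X=\ell_2$, $L>\eta$, $t\le\eta/L^2$ and $\omega(r)\le(L^2-\eta^2)t/(4\eta)$, and let $F$ be given by (3.8). Then there are a linear $S$ with $\|S\|\le1$ and a mapping $\phi$ with modulus $\omega$, depending on $t$ and $r$, such that*
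$$\inf_x\|x-\Lambda_tx\|\ge c_0(L^2-\eta^2)t^2r .$$

*In particular, let $L>\eta$ and $\omega(r)=\min\{r^\beta,\frac12\}$ with $\beta>0$. On $\ell_2$, the supremum of $\inf_x\|x-\Lambda_tx\|$ over all data has exact order $t^{2+1/\beta}$ as $t\to0$.*

*Proof* (i) Since $F$ is defined on all of $X$, a familiar resolvent argument sharpens (2.2). For $u=x-t(Fx-Fy)$, strong accretivity gives
$$(1+t\eta)\|u-y\|\le\|u-y+t(Fu-Fy)\|=\|x-y+t(Fu-Fx)\|\le(1+t^2L^2)\|x-y\| .$$
Hence $\operatorname{Lip}(I-tF)\le1-t\eta+\delta$, where $\delta=2L^2t^2$, and $\operatorname{Lip}\Lambda_t\le1+\delta$. Inequality (2.4), with $\varepsilon=r$ and $\theta=2\delta/(t\eta)\le\omega(r)$, gives
$$\|\Lambda_tx-\Lambda_ty\|\le(1-\delta)\|x-y\|+2\delta r .$$
Starting from any $z_0$, define $z_{k+1}$ by $(1+2\delta)z_{k+1}=2\delta z_k+\Lambda_tz_{k+1}$. This is possible by Banach's principle. The numbers $d_k=\|z_{k+1}-z_k\|$ satisfy $3d_{k+1}\le2d_k+2r$, so $\limsup d_k\le2r$. Since $\|z_{k+1}-\Lambda_tz_{k+1}\|=2\delta d_k$, the bound follows.

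(ii) By Benyamini and Sternfeld [18], there is an $M$-Lipschitzian retraction $R$ of the unit ball of $\ell_2$ onto its sphere, for some $M\ge1$.

We have $I-tF=NO$, where $O$ is orthogonal and $N^2=(1-t\eta)^2+t^2\kappa^2\le1$. Thus $N\ge1-t\eta+t^2\kappa^2/2$, and
$$S=N^{-1}(1-t\eta+t^2\kappa^2/2)\,O^{-1}$$
has norm at most $1$. With $\varepsilon=t\kappa^2/(4\eta)\le\frac14$ and $m=1-2\varepsilon$, we obtain $x-\Lambda_tx=t\eta(mx-\phi x)$.

Let $\Pi$ be the metric projection onto the ball of radius $\rho=r/4$ about $0$, and put
$$\phi x=m\Pi x-\frac{\varepsilon\rho}{M}R(\Pi x/\rho).$$
Then $\operatorname{Lip}\phi\le1-\varepsilon\le1-\omega(r)$, which gives the modulus inequality at distances up to $r$. At larger distances it follows from $\|\phi x\|\le r/4$ and $\omega\le\frac12$.

If $\|x\|\le\rho$, then $\|mx-\phi x\|=\varepsilon\rho/M$. If $\|x\|>\rho$, then $\|mx-\phi x\|=m(\|x\|-\rho)+\varepsilon\rho/M$. The assertion holds with $c_0=1/(16M)$. □

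**Remark 3.1** The results compare with [9] as follows.

(i) Theorem 3.1 extends the range of convergence to $\gamma=\eta$, and no larger value is possible. It needs neither (W) nor linearity of $F$.

(ii) Two hypotheses of Theorem 3.1 correct those printed in [9]. First, the exponent in $b$ is $1/(q-1)$ rather than $1/q$. On $\mathbb R$, the printed condition admits $\lambda=\frac18$, $T_i=-7I$ and $\alpha=\beta_n=\frac12$. With $F=I$ and $\phi=0$, the scheme is then $x_{n+1}=-3(1-\alpha_n)x_n$, which diverges. Second, we require $\mu_i>0$. The printed conditions allow weights that ignore some $T_i$.

(iii) Unlike the convergence theorem, [9, Lemma 2.10] does not extend to $\gamma=\eta$ in any infinite-dimensional $q$-uniformly smooth space to which it applies. The example on $\ell_p$ also transfers to $L_p[0,1]$: take for $C$ an isometric copy of $\ell_p$ that is the range of a contractive projection.

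(iv) In Hilbert space, $\alpha I+(1-\alpha)T$ is nonexpansive for $1-\alpha\le2\lambda$. On all of $\ell_2$, with $L>\eta$, the critical path is guaranteed exactly for $1-\alpha<\lambda$. With the outer retraction of (1.1), no step guarantees it, even on a cone satisfying the condition $C+C\subset C$ of [8].

(v) For $C=X$, Theorem 3.5(i) and Lemma 3.1(ii) provide a substitute for the path. Approximate solutions of (1.2) with residual $o(t^2)$ always exist, and they converge to $\tilde x$ whenever $S$ has a fixed point.
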